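# SHAFF revisited: An elementary consistency proof via a fixed grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley effects share the explained variance of an output among inputs that may interact and be dependent. The SHAFF algorithm of Bénard, Biau, Da Veiga and Scornet estimates them from a single random forest. Its original consistency proof rests on the theory of truncated least squares over data-dependent partitions. We give a short, self-contained proof under the same assumptions. The main observation is that the cuts of a tree miss most cubes of a fine deterministic grid. One variance computation on this grid then controls the tree and all its projections, however the cuts were chosen. No covering number, Vapnik–Chervonenkis bound, exponential inequality or truncation is needed. The argument also allows the number of leaves to grow polynomially with the subsample size, instead of logarithmically.

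## 1 Introduction

A random forest can predict well without revealing which inputs drive its predictions. Variable importance measures address this question, and Shapley effects (Shapley, 1953; Owen, 2014) remain meaningful when the inputs are dependent. They are hard to estimate, since they involve one regression function for each subset of inputs. Bénard et al. (2022a) proposed SHAFF, which extracts all these functions from one forest, and established its consistency. This article gives a simpler proof of their theorem.

**Shapley effects.** Let $X=(X^{(1)},\dots,X^{(p)})$ be the input and $Y$ a real output with $\mathbb V[Y]>0$. For $U\subset[p]=\{1,\dots,p\}$, let $X^{(U)}$ collect the coordinates in $U$, and set
$$
m_U(x)=\mathbb E[Y\mid X^{(U)}=x^{(U)}],\qquad v^\star(U)=\mathbb V[m_U(X)]/\mathbb V[Y].
$$
The Shapley value of a set function $v$ is the vector with coordinates
$$
\mathrm{Sh}_j(v)=\sum_{U\subset[p]\setminus\{j\}}\frac{|U|!\,(p-1-|U|)!}{p!}\,\big(v(U\cup\{j\})-v(U)\big).\tag{1.1}
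$$
This is the mean increment of $v$ when $j$ joins its predecessors in a uniformly random ordering of $[p]$. The Shapley effects are $\mathrm{Sh}^\star=\mathrm{Sh}(v^\star)$. Since $v^\star$ is nondecreasing and $v^\star(\emptyset)=0$, they are nonnegative and sum to $v^\star([p])$.

**Related work.** The difficult part of the theorem is the consistency of a projected tree, whose cells depend on the very responses that it averages. Bénard et al. (2022a) handle it by adapting the proof of Theorem 1 of Scornet et al. (2015), which builds on Nobel (1996) and Györfi et al. (2002). Bénard et al. (2022b) carry out this adaptation when one variable is removed. Table 1 lists the results on which the original proof relies, and what replaces them here.

| Step | Bénard et al. (2022a) | This article |
|---|---|---|
| Estimation error | Truncated least squares, after Scornet et al. (2015) | Variances on a fixed grid |
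| Shrinking cells | Lemma 2 of Meinshausen (2006) | The same grid bound and a recursion |
| Out-of-bag error | Lemma 2 of Bénard et al. (2022b) and a six-term expansion | Jensen and triangle inequalities |
| Limit of the minimizer | Theorems of Lundberg and Lee (2017) and van der Vaart (2000) | Orthogonality and compactness |

*Table 1: Ingredients of the two proofs.*

Amoukou and Brunel (2022) study projected forests for conditional distribution functions, assuming that cells contain many points and that the variation within cells vanishes. Bladt and Lemvig (2026) give elementary consistency proofs for honest trees, but the trees of SHAFF are not honest. Wager and Walther (2015) and Bettinger et al. (2026) treat adaptive trees through concentration inequalities that are uniform over rectangles. Their bounds are much sharper than ours, and consistency does not need that precision.

Our tools are classical. Approximating sets by a fixed finite family and paying for their boundaries is an old route to Glivenko–Cantelli theorems (Ranga Rao, 1962; DeHardt, 1971). Summing deviations over the cells of a partition follows Lugosi and Nobel (1996). The idea that balanced, randomized splits shrink the cells comes from Meinshausen (2006) and Wager and Athey (2018). Lemma 1 condenses the sampling argument of Bénard et al. (2022a), and Lemma 4, which we reprove, is due to Charnes et al. (1988). Our contribution is to reduce the analysis of the projected forest to one elementary estimate, Lemma 2.

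**Outline.** Section 2 defines the algorithm. Section 3 states the theorem and deduces it from four lemmas, which are proved in Appendix A.

## 2 SHAFF Algorithm

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has a density on $[0,1]^p$. We describe the version of SHAFF to which the theorem of Bénard et al. (2022a) applies, making its conventions explicit.

**Initial random forest.** The forest has $M_n$ independently randomized trees. Each is grown on $a_n$ observations drawn without replacement. It is grown level by level up to $t_n$ leaves, as in Algorithm 1 of Scornet et al. (2015). A node is split by a *cut*, which separates $\{x^{(j)}<z\}$ from $\{x^{(j)}\ge z\}$. The cut optimizes the CART criterion subject to two rules.

- Each child receives at least a fraction $\gamma\in(0,1/2)$ of its parent's observations, and at least $s$ observations, where $s\ge1$ is the fixed minimum node size.
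- With probability $\delta>0$, the only candidate variable is one drawn uniformly from $[p]$. We then say that the node is *forced* to this variable. These draws are independent across nodes, and independent of the data and the subsamples.

Suppose that $a_n,t_n\to\infty$. A node of depth at most $k$ holds at least $\gamma^ka_n$ observations, whose coordinates are almost surely distinct. For large $n$, it can therefore be cut at the median along any variable. Hence:

**(G)** For each fixed $k$ and all large $n$, every node of depth less than $k$ is split.

### 2.1 Importance Sampling

Let $\mathcal U$ be the family of nonempty proper subsets of $[p]$. Each split of the forest yields a subset, made of the variables used from the root down to that split. Counting the occurrences of each $U\in\mathcal U$ and normalizing gives a probability distribution $\hat p_n$ on $\mathcal U$. The forest has at most $nM_n$ splits, so
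$$
\hat p_n(U)>0\quad\Longrightarrow\quad\hat p_n(U)\ge 1/(nM_n).\tag{2.1}
$$
SHAFF makes $K_n$ independent draws from $\hat p_n$. If $U$ is drawn $N_n(U)$ times, its total weight is
$$
W_n(U)=w(U)\,\frac{N_n(U)}{K_n\,\hat p_n(U)},\qquad w(U)=\frac{p-1}{\binom p{|U|}|U|(p-|U|)},
$$
with $0/0=0$. These are the weights analyzed in the original proof. We also cover paired sampling, understood as adding the complement of each draw with the importance weight of that draw. Up to an irrelevant factor $2$ in the loss, this replaces $W_n(U)$ by $(W_n(U)+W_n([p]\setminus U))/2$.

### 2.2 Projected Random Forests

Fix a tree and a nonempty $U\subset[p]$. Send a point down the tree, following both branches at each split on a variable outside $U$. Two points belong to the same *projected cell* if they reach the same leaves. Equivalently, the cell of $x$ consists of the points that reach every leaf reached by $x$, since such a point must follow $x$ at each split on $U$ that $x$ visits.

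Let $D(x)$ be the longest side of the ordinary leaf containing $x$. This leaf is reached by $x$, and so by every point of its projected cell. Thus:

**(P1)** The projected cell of $x$ depends only on $x^{(U)}$, and each of its points $z$ satisfies $\|z^{(U)}-x^{(U)}\|_\infty\le D(x)$.

The projected tree averages the responses in the cell, but stops its descent early if too few observations would remain. All we need to know about its prediction $T(x)$ is the following.

**(P2)** $T(x)$ is an average of responses from the tree's subsample. If the projected cell of $x$ holds at least $s$ subsample points, then $T(x)$ is the mean of their responses.

The out-of-bag prediction $\hat m_i$ is the mean of $T(X_i)$ over the trees whose subsample omits $i$. As in Bénard et al. (2022b), it is $0$ if there is no such tree. With $\hat\sigma_n^2$ the sample variance of the responses, set
$$
\hat v_n(U)=1-\frac1{n\hat\sigma_n^2}\sum_{i=1}^n(Y_i-\hat m_i)^2 .
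$$

### 2.3 Shapley Effect Estimates

Let $I(U)\in\{0,1\}^p$ be the indicator vector of $U$. The estimate $\widehat{\mathrm{Sh}}_n$ is any minimizer of
$$
\ell_n(\beta)=\sum_{U\in\mathcal U}W_n(U)\big(\hat v_n(U)-\beta^TI(U)\big)^2
$$
over the vectors $\beta\in[0,1]^p$ with $\sum_j\beta_j=\hat v_n([p])^+$. The positive part only serves to define the estimate when $\hat v_n([p])<0$, in which case the original problem has no feasible point.

## 3 SHAFF Consistency

We work under the three assumptions of Bénard et al. (2022a).

**(A1)** $Y=m(X)+\varepsilon$, where $m$ is continuous and $X$ has a density $f$ on $[0,1]^p$ with $0<c\le f\le C$. The noise $\varepsilon$ is centered, sub-Gaussian and independent of $X$.

**(A2)** For some fixed $\kappa>0$, we have $a_n\le n-2$ and $a_n/n<1-\kappa$. Moreover, $a_n\to\infty$, $t_n\to\infty$ and $2^{t_n}(\log a_n)^9/a_n\to0$.

**(A3)** $M_n\to\infty$ and $nM_n/K_n\to0$.

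**Theorem 1.** *Under (A1), (A2) and (A3), $\widehat{\mathrm{Sh}}_n\to\mathrm{Sh}^\star$ in probability.*

The assumptions are in force from now on. The last condition of (A2) gives $t_n\le\log_2a_n$ for large $n$. We use it only through its consequence
$$
r_n\log a_n\to0,\qquad\text{where } r_n=(t_n^p/a_n)^{1/(p+2)}.\tag{3.1}
$$

Four lemmas lead to the theorem. Lemma 1 gives the limit of the weights. Lemma 2 is the grid estimate, from which Lemma 3 derives the limit of the explained variances. Lemma 4 identifies the minimizer of the limiting loss.

**Lemma 1.** *For each $U\in\mathcal U$, $W_n(U)\to w(U)$ in probability.*

Call a partition of $[0,1]^p$ *simple* if there is a family of fewer than $t_n$ cuts such that two points separated by none of them always share a cell. Here each cut extends across the whole cube. Every projected partition is simple, and so is the partition formed by a node and its complement. The cuts divide each axis into at most $t_n$ intervals, so a simple partition has at most $t_n^p$ cells.

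Let $\mu(A)=\mathbb P(X\in A)$ and $\nu(A)=\mathbb E[Y\mathbf 1_{X\in A}]$. Let $\mu_n(A)$ and $\nu_n(A)$ be the corresponding averages over the subsample of one tree, and put
$$
d_n(A)=|\mu_n(A)-\mu(A)|+|\nu_n(A)-\nu(A)|.
$$

**Lemma 2.** *There is a random variable $\Delta_n$, depending only on the subsample, such that $\mathbb E[\Delta_n^2]=O(r_n^2)$ and, simultaneously for all simple partitions $\mathcal A$,*
$$
\sum_{A\in\mathcal A}d_n(A)\le\Delta_n .
$$

**Lemma 3.** *For each nonempty $U\subset[p]$, $\hat v_n(U)\to v^\star(U)$ in probability.*

**Lemma 4.** *For $p\ge2$, the vector $\mathrm{Sh}^\star$ is the unique minimizer of*
$$
\ell^\star(\beta)=\sum_{U\in\mathcal U}w(U)\big(v^\star(U)-\beta^TI(U)\big)^2
$$
*on the hyperplane $\sum_j\beta_j=v^\star([p])$.*

*Proof of Theorem 1.* If $p=1$, the constraint determines the estimate and Lemma 3 suffices. Let $p\ge2$. By Lemmas 1 and 3, every subsequence has a further subsequence along which all the $W_n(U)$ and $\hat v_n(U)$ converge almost surely. It is enough to show that $\widehat{\mathrm{Sh}}_n\to\mathrm{Sh}^\star$ along it, at each outcome where these limits hold.

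Write $\mathrm{Sh}^\star=v^\star([p])\,\pi$, with $\pi$ a probability vector. Since $\hat v_n([p])\le1$, the vector $b_n=\hat v_n([p])^+\pi$ is feasible. Therefore $\ell_n(\widehat{\mathrm{Sh}}_n)\le\ell_n(b_n)$. Now $b_n\to\mathrm{Sh}^\star$, and the coefficients of the polynomial $\ell_n$ converge to those of $\ell^\star$. Every limit point $\beta$ of $\widehat{\mathrm{Sh}}_n$ thus satisfies
$$
\textstyle\sum_j\beta_j=v^\star([p])\qquad\text{and}\qquad\ell^\star(\beta)\le\ell^\star(\mathrm{Sh}^\star).
$$
Lemma 4 gives $\beta=\mathrm{Sh}^\star$, and the compactness of $[0,1]^p$ concludes the proof. ∎

## 4 Conclusion

The consistency of SHAFF follows from second moments on a fixed grid. The argument covers three points that the original proof does not discuss: the early stopping of projected trees, the possible discontinuity of $m_U$ under (A1), and the randomness of the constraint on $\beta$. It never uses the CART criterion, so it applies to any criterion that respects the rules of Section 2. Finally, by (3.1), the last condition of (A2) can be weakened to $t_n^p(\log a_n)^{p+2}/a_n\to0$.

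## A Proof of Lemmas 1, 2, 3, and 4

Throughout, $n$ is taken large enough.

### Proof of Lemma 1

Consider the event that the first $|U|$ nodes of a tree's leftmost branch are forced to the elements of $U$, in increasing order. It has probability at least $(\delta/p)^p$, independently across trees. By (G), it implies $\hat p_n(U)>0$.

Given the forest, $N_n(U)$ is binomial. When $\hat p_n(U)>0$, the ratio $R_n=N_n(U)/(K_n\hat p_n(U))$ therefore has conditional mean $1$ and, by (2.1), conditional variance at most $nM_n/K_n$. For $\eta>0$, Chebyshev's inequality and (A3) give
$$
\mathbb P(|R_n-1|>\eta)\le\big(1-(\delta/p)^p\big)^{M_n}+\frac{nM_n}{\eta^2K_n}\to0 .
$$
The paired case follows because $w([p]\setminus U)=w(U)$. ∎

### Proof of Lemma 2

Partition $[0,1]^p$ into $G^p$ cubes $Q$ of side $1/G$, where $G=\lceil t_n/r_n\rceil\le2t_n/r_n$. The cubes divided by a given cut have total volume at most $1/G$. The cubes divided by the cuts of a simple partition $\mathcal A$ thus have total volume at most $t_n/G\le r_n$. Every other cube lies inside a single cell of $\mathcal A$.

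Let $Z$ be one of the nonnegative variables $1$, $Y^+$, $Y^-$. Set $\lambda(A)=\mathbb E[Z\mathbf 1_{X\in A}]$, and let $\lambda_n$ be its subsample version. By (A1), the measure $\lambda$ has a density bounded by a constant $C'$. For an undivided cube,
$$
\sum_{A\in\mathcal A}|(\lambda_n-\lambda)(A\cap Q)|=|(\lambda_n-\lambda)(Q)|.
$$
For a divided cube, the same sum is at most $\lambda_n(Q)+\lambda(Q)\le|(\lambda_n-\lambda)(Q)|+2\lambda(Q)$. Adding over the cubes gives
$$
\sum_{A\in\mathcal A}|(\lambda_n-\lambda)(A)|\le\sum_Q|(\lambda_n-\lambda)(Q)|+2C'r_n.\tag{A.1}
$$
The right side does not involve $\mathcal A$. By the Cauchy–Schwarz inequality and the definition of $r_n$,
$$
\mathbb E\Big[\Big(\sum_Q|(\lambda_n-\lambda)(Q)|\Big)^2\Big]\le G^p\sum_Q\mathbb V[\lambda_n(Q)]\le\frac{G^p}{a_n}\,\mathbb E[Z^2]\le2^pr_n^2\,\mathbb E[Z^2].
$$
Take for $\Delta_n$ the sum of the right sides of (A.1) over the three choices of $Z$. ∎

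### Proof of Lemma 3

Steps 1 to 3 concern one tree and an independent query point $X$. Let $\mathcal A$ be the projected partition and $\|\cdot\|$ the norm of $L^2(\mu)$. Define $\bar m=\nu(A)/\mu(A)$ on each $A\in\mathcal A$, with $0/0=0$. Both $\bar m$ and $m_U$ are bounded by $\|m\|_\infty$.

**Step 1: the leaves shrink.** Fix $k$, and work on the event $\{\Delta_n\le\gamma^k/2\}$. Each node $B$ of depth at most $k$ has $\mu_n(B)\ge\gamma^k$, so Lemma 2 gives $\frac12\mu_n(B)\le\mu(B)\le\frac32\mu_n(B)$. If $B$ has depth less than $k$, each of its two children $B'$ therefore satisfies
$$
\frac{\mathrm{vol}(B')}{\mathrm{vol}(B)}\ge\frac cC\,\frac{\mu(B')}{\mu(B)}\ge\frac{c\gamma}{3C}=:\rho .
$$
Hence a split of $B$ on variable $j$ multiplies the $j$-th side by at most $1-\rho$, in both children.

Condition on $X$ and on the subsample, which determines $\Delta_n$. Given the draws at smaller depths, the node containing $X$ at a given depth is forced to $j$ with probability $\delta/p$. By (G), its expected $j$-th side is thus multiplied by at most $1-\rho\delta/p$ at each of the first $k$ levels. Summing over $j$, and using $D\le 1$ outside the event, we get
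$$
\mathbb E[D(X)]\le p\,(1-\rho\delta/p)^k+\mathbb P(\Delta_n>\gamma^k/2).
$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $\mathbb E[D(X)]\to0$.

**Step 2: approximation error.** By (P1), $\nu(A)=\int_Am_U\,d\mu$ for each cell. So $\bar m$ is the best approximation of $m_U$ in $L^2(\mu)$ by a function constant on the cells. Let $g$ be a continuous function of $x^{(U)}$, with modulus of continuity $\omega$ for the sup norm. Compare $\bar m$ with the function that equals $g(z_A)$ on $A$, where $z_A$ is any point of $A$. By (P1),
$$
\|\bar m-m_U\|\le\|\omega(D)\|+\|g-m_U\|.
$$
Step 1 and bounded convergence give $\mathbb E\|\omega(D)\|^2\to0$. The last term can be made arbitrarily small, since continuous functions are dense in $L^2$ of the law of $X^{(U)}$. Hence $\mathbb E\|\bar m-m_U\|^2\to0$.

**Step 3: estimation error.** Let $L=1+\|m\|_\infty+\max_i|\varepsilon_i|$, where the maximum runs over the subsample. With $q=\log a_n\ge4$, the sub-Gaussian moment bound gives
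$$
\mathbb E\big[\max_i|\varepsilon_i|^4\big]^{1/4}\le\big(a_n\mathbb E|\varepsilon|^q\big)^{1/q}=O(\sqrt q),
$$
so $\mathbb E[L^4]=O(\log^2a_n)$.

Let $x\in A\in\mathcal A$. By (P2), $|T(x)|\le L$. Also by (P2), the quantity $|T(x)\mu_n(A)-\nu_n(A)|$ is zero if $A$ holds at least $s$ subsample points. Otherwise it is at most $2L\mu_n(A)\le2Ls/a_n$. In both cases,
$$
\mu(A)\,|T(x)-\bar m(x)|=|T(x)\mu(A)-\nu(A)|\le L\,\big(d_n(A)+2s/a_n\big).
$$
The right side therefore bounds $\int_A|T-\bar m|\,d\mu$. Since $|T-\bar m|\le2L$ and there are at most $t_n^p$ cells, Lemma 2 yields
$$
\|T-\bar m\|^2\le2L^2\big(\Delta_n+2s\,t_n^p/a_n\big)=2L^2\big(\Delta_n+2s\,r_n^{p+2}\big).
$$
By the Cauchy–Schwarz inequality, the expectation of this bound is $O(r_n\log a_n)$, which tends to $0$ by (3.1). Together with Step 2, this proves
$$
e_n:=\mathbb E\|T-m_U\|^2\to0 .
$$

**Step 4: out-of-bag error.** Condition on the index sets of all the subsamples. A tree that omits $i$ is independent of $X_i$, so its mean squared error for $m_U(X_i)$ is exactly $e_n$. By Jensen's inequality, an average of such trees has mean squared error at most $e_n$. The probability that no tree omits $i$ is $(a_n/n)^{M_n}$. Thus
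$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\big(\hat m_i-m_U(X_i)\big)^2\Big]\le e_n+\|m\|_\infty^2(1-\kappa)^{M_n}\to0 .
$$
By the law of large numbers,
$$
\frac1n\sum_{i=1}^n\big(Y_i-m_U(X_i)\big)^2\to\mathbb V[Y]-\mathbb V[m_U(X)]\qquad\text{and}\qquad\hat\sigma_n^2\to\mathbb V[Y].
$$
By the triangle inequality in $\mathbb R^n$, the first limit still holds in probability with $\hat m_i$ in place of $m_U(X_i)$. Therefore $\hat v_n(U)\to v^\star(U)$ in probability. ∎

### Proof of Lemma 4

The residual $\xi(U)=v^\star(U)-(\mathrm{Sh}^\star)^TI(U)$ vanishes at $\emptyset$ and at $[p]$. The map $\mathrm{Sh}$ is linear and sends $U\mapsto\beta^TI(U)$ to $\beta$, so $\mathrm{Sh}(\xi)=0$. Note that $w(U)=(p-1)(|U|-1)!\,(p-|U|-1)!/p!$. Collecting the coefficient of each $\xi(U)$ in (1.1) then gives
$$
0=(p-1)\,\mathrm{Sh}_j(\xi)=\sum_{U\in\mathcal U}w(U)\,\xi(U)\,\big(p\,\mathbf 1_{j\in U}-|U|\big).
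$$
Let $h\in\mathbb R^p$ satisfy $\sum_jh_j=0$. Multiplying by $h_j$ and summing over $j$ gives $\sum_{U\in\mathcal U}w(U)\,\xi(U)\,h^TI(U)=0$. Consequently,
$$
\ell^\star(\mathrm{Sh}^\star+h)=\ell^\star(\mathrm{Sh}^\star)+\sum_{U\in\mathcal U}w(U)\big(h^TI(U)\big)^2 .
$$
Since $\mathcal U$ contains the singletons, the last sum is positive unless $h=0$. ∎
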